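\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black,urlcolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
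\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\SHAPE}{\textsc{SHAPE}}
\numberwithin{equation}{section}

\title{Perturbing the Price, Shortening the Proof: An Elementary Regret
Analysis of Contextual Pricing in Purchase-Driven Evolving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sale changes the conditions that later customers face, a seller must
learn both how customers respond to prices and what a sale does to future
revenue. Zou, Li and Zheng (2026) showed that their \SHAPE\ policy does so with
regret of order $T^{(2\beta-1)/(4\beta-3)}$, up to logarithms and calibration
costs, where $\beta\ge2$ is the smoothness of the noise tail. Their proof
extends a general bandit convex optimization method to history-dependent
losses. We give a short proof of this regret bound from first principles, under
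the same assumptions. The refinement generator, a subroutine supplied to
\SHAPE, is replaced by a random-sign perturbation of the price followed by one
preconditioned gradient step. All other steps and settings of the policy are
retained. The only probabilistic tools are Hoeffding's lemma and Markov's
inequality. The resulting bound is also sharper: the logarithmic exponent in the
leading term falls from $17$ to $1/2$, and three remainder terms disappear.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An order accepted today can lengthen the delivery time quoted tomorrow. A seller
who faces such feedback should value a sale by its price together with its
effect on later revenue. If demand and the state dynamics are unknown, both
parts have to be learned from the sales that the seller's own prices generate.

\citet{shape} formalize this problem and propose Shadow-Adjusted Pricing in
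Evolving Systems (\SHAPE). Their main result, Theorem~1, bounds its regret
against the finite-horizon dynamic oracle by a constant times
\begin{equation}
 1+\tau_0+\ell^{17}T^\alpha+T\eta^2+\ell^{34}T^{2\alpha-1}\log(eT)
 +\ell^2\log(eT)+T\eta^4+T\delta .
 \label{eq:source}
\end{equation}
Here $\alpha=(2\beta-1)/(4\beta-3)$, $\tau_0$ is the startup budget, $\eta$ is
the calibration error, $\delta$ is a confidence parameter and $\ell$ is of order
$\log(T/\delta)$.

The hardest part of their proof concerns the \emph{refinement generator}, the
subroutine that tunes a local polynomial pricing rule. They use the Gaussian
online Newton method of \citet{fokkema}, whose guarantee is stated for losses
fixed in advance. Purchases move the state, so here the losses depend on the
learner's past. \citet{shape} therefore rework that method's analysis, including
its convex extensions, Hessian concentration and restarts.

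In this paper, we show that the regret bound needs none of this machinery. The
payoff depends on the polynomial's coefficients only through one scalar action,
and the linear map from coefficients to action is observed. A single random sign
then estimates the gradient, and the direction of curvature need not be
estimated at all.

\subsection{Main contributions}

We make three contributions. First, we give a three-line refinement generator
whose loss over $n$ calls is $O(\sqrt{n\ell})$ plus approximation error. The
proof adds a drift inequality, a martingale inequality and a telescoping
inequality. Each holds for history-dependent inputs as it stands. This argument
takes the place of Appendix~C of \citet{shape}, the lemmas of \citet{fokkema} on
which that appendix relies, and the doubling and positioning constructions in
their Appendix~D.

Second, we shorten the dynamic part of the proof. The cost of a wrong purchase
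shadow follows from comparing two prices, with no envelope theorem. One Bellman
identity controls the benchmark, the initialization and the active updates. All
martingale bounds are applied to the actual process, so no auxiliary policies or
couplings are required.

Third, we obtain the bound $C\{\tau_0+\ell^{1/2}T^\alpha+T\eta^2+T\delta\}$,
which implies \eqref{eq:source}. It holds for every model, mean-estimation
routine, horizon and confidence level covered by the original theorem, and uses
no lemma of \citet{shape}. The generator is the one respect in which our policy
differs from theirs. We do not reprove the guarantee of their Gaussian
generator; Remark~\ref{rem:gaussian} states what our argument gives for it.

\subsection{Related literature}

\paragraph{Pricing through the oracle price map.}
\citet{orbit} introduced the combination of input bins, grid search and local
polynomials, and showed that $T^\alpha$ is the minimax order in the static
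problem. They refine the polynomials by bandit convex optimization and treat the
optimizer as interchangeable. \citet{shape} added purchase-driven states,
drawing on the relative-value approach of \citet{huliwager}. Besides their model
and policy, we take from \citet{shape} the outline of the dynamic analysis: the
comparison through Bellman gaps, the contraction by minorization, the
calibration and grid-search calculations, and the lagged error recursion. We
prove each step in the form needed here.

\paragraph{Bandit optimization with curvature.}
Our generator is assembled from known parts. Its update is the Semi-ONS step of
\citet{simchowitz}, a variant of the online Newton step of \citet{hazan2007}
that preconditions with observed features. Its gradient estimate is the
one-point form \citep{flaxman} of the finite difference of \citet{kw}, taken in
action space as in \citet{vemula}. Square-root regret for smooth, strongly
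convex losses is due to \citet{adx} and \citet{hazanlevy}, and the absorption of
martingale noise by curvature appears in \citet{kakadetewari}. Closest to our
setting, \citet{suggala} allow rank-deficient curvature; they estimate Hessians
and bound expected regret against an oblivious adversary. \citet{bakhtiari}
treat general convex losses against an adaptive adversary. Their method could
also serve as a generator, but it retains convex extensions, Hessian estimates
and restarts.

\paragraph{Perturbed pricing.}
Small random price perturbations are used with parametric demand by
\citet{walton}, and together with an online Newton step by \citet{xuwang}. Those
methods fit a known likelihood. Here the noise distribution is unknown, and the
perturbation estimates the slope of revenue.

\subsection{Organization and notation}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:method} describes
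the policy, and Section~\ref{sec:regret} states the guarantee and its
components. Section~\ref{sec:conclusion} concludes. The settings and proofs are
in the appendices.

We write $[K]=\{1,\ldots,K\}$, $\spn(h)=\max h-\min h$ and
$\|x\|_\Lambda^2=x^\top\Lambda x$. The map $\Pi_I$ clips to an interval $I$, and
$(Ph)(s)=\sum_{s'}P(s'\mid s)h(s')$. For $0<\delta<1$, put
$\ell=\log\{64K(T+1)^2/\delta\}$. The letter $C$ denotes constants that depend
only on $K$, $\beta$, the bounds in the assumptions and the fixed settings of
Appendix~\ref{app:settings}. They do not depend on $T$, $\delta$, the startup
budgets or the initial state.

\section{Model and benchmark}
\label{sec:model}

The model and Assumptions~\ref{ass:tail}--\ref{ass:feasible} are those of
\citet{shape}, with a few margin conditions omitted because we do not use them.

\subsection{Purchases, transitions and regret}

In period $t\le T$, the seller sees a state $S_t\in[K]$ and covariates $X_t$,
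and posts $p_t\in\cP=[p_L,p_U]$, where $0\le p_L<p_U$. It then sees
$Y_t=\one\{V_t\ge p_t\}$ and $S_{t+1}$, where
\[
 V_t=m_*(X_t,S_t)+\sigma_{S_t}\xi_t\in\cP,\qquad
 S_{t+1}\sim P_{Y_t}(\cdot\mid S_t).
\]
The variables $X_t\sim P_X$ and $\xi_t\sim P_\xi$ are independent of each other
and of the past, including $S_t$. Given $(S_t,Y_t)$, the transition is
independent of all earlier variables. The noise has mean zero and variance one,
and $\sigma_s$ lies in a known interval
$[\underline\sigma,\overline\sigma]\subset(0,\infty)$. The mean function,
scales, distributions and kernels are unknown.

Call $\{p-m_*(x,s)\}/\sigma_s$ the \emph{residual} of a price $p$. The purchase
probability $D_s(p\mid x)$ is the value of $g(w)=\Pp(\xi_t\ge w)$ at this
residual. From a given initial state, the regret of a policy $\pi$ is
\[
 \Reg_T=\sup_{\pi'}\E^{\pi'}\sum_{t=1}^Tp_tY_t-\E^{\pi}\sum_{t=1}^Tp_tY_t,
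\]
where $\pi'$ has the same observations as $\pi$ but may depend on the model.

\subsection{Regularity of the scalar pricing problem}

Put $f_z(q)=qg(q-z)$. For any number $b$,
\begin{equation}
 (p+b)D_s(p\mid x)=\sigma_sf_z(q),\qquad
 q=\frac{p+b}{\sigma_s},\quad z=\frac{m_*(x,s)+b}{\sigma_s}.
 \label{eq:scalar}
\end{equation}
The seller knows compact intervals $\cZ\subset\operatorname{int}\cZ^+$,
$\cQ\subset\operatorname{int}\cQ^+$, $\cW\subset\cW^{\rm b}\subset\cI$ and
$\cB$, with $\cZ$ of positive length. A function is \emph{$a$-H\"older with
radius $L$} if its derivatives through order $\lceil a\rceil-1$ are continuous
and bounded by $L$, and its Taylor polynomial of that order at any point $u$ has
error at most $L|v-u|^a$ at any point $v$.

\begin{assumption}[Tail smoothness]
\label{ass:tail}
On $\cI$, $g$ is $\beta$-H\"older with radius $L_g$, where $\beta\ge2$.
\end{assumption}

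\begin{assumption}[Revenue geometry]
\label{ass:geometry}
There are positive constants $\lambda_r,L_r,\rho_0$ and a map
$\psi:\cZ^+\to\cQ$, $(\beta-1)$-H\"older with radius $L_\psi$, such that for
$(z,q)\in\cZ^+\times\cQ^+$,
\[
 \tfrac12\lambda_r\{q-\psi(z)\}^2\le f_z(\psi(z))-f_z(q)
 \le\tfrac12L_r\{q-\psi(z)\}^2,
\]
and $-f_z''(q)\ge\lambda_r/2$ whenever $|q-\psi(z)|\le\rho_0$.
\end{assumption}

Thus $g$, $g'$ and $\psi$ are Lipschitz with constants $L_g$, $2L_g$ and
$L_\psi$.

\subsection{Coverage and the stationary oracle}

\begin{assumption}[Coverage]
\label{ass:coverage}
For known $a_0>0$, $\kappa_0\in(0,1/2)$ and a known positive probability vector
$\nu$, we have $g\in[\kappa_0,1-\kappa_0]$ on $\cI$, and
$(1-y)P_0(\cdot\mid s)+yP_1(\cdot\mid s)\ge a_0\nu$ for all $s$ and all
$y\in[\kappa_0,1-\kappa_0]$.
\end{assumption}

Let $\cP^{\rm b}(x,s)$, assumed nonempty, consist of the prices in $\cP$ with
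residual in $\cW^{\rm b}$. Each such price induces a transition row that
dominates $a_0\nu$. The Bellman operator $\mathcal T$ restricted to these prices
therefore contracts span by $\vartheta=1-a_0$, and $\spn(\mathcal T0)\le p_U$.
Hence $\mathcal Th^*=\rho^*\one+h^*$ for some $\rho^*$ and some $h^*$ with
$\spn(h^*)\le H:=p_U/a_0$. The \emph{purchase shadow} is $b^*=(P_1-P_0)h^*$.

\begin{assumption}[Full-interval oracle]
\label{ass:oracle}
For all $(x,s)$, we have $b_s^*\in\cB$ and
$z^*=\{m_*(x,s)+b_s^*\}/\sigma_s\in\cZ$. The price
$p^*(x,s)=\sigma_s\psi(z^*)-b_s^*$ belongs to $\cP^{\rm b}(x,s)$ and maximizes
$(p+b_s^*)D_s(p\mid x)$ over $\cP$.
\end{assumption}

Consequently
\begin{equation}
 \rho^*+h^*(s)=(P_0h^*)(s)+\E_X\max_{p\in\cP}(p+b_s^*)D_s(p\mid X).
 \label{eq:bellman}
\end{equation}

\section{The SHAPE policy with scalar perturbations}
\label{sec:method}

The policy runs a calibration block, $J$ initialization blocks and then active
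blocks of growing length. Apart from Algorithm~\ref{alg:generator}, the
construction is that of \citet{shape}. Appendix~\ref{app:settings} gives the
numerical settings.

\subsection{Pricing with a shared map}

Consider an active period with $(X_t,S_t)=(x,s)$ and estimates
$\widehat m,\widehat\sigma,\widehat b$. The pricing module receives
$\widehat z_t=\{\widehat m(x,s)+\widehat b_s\}/\widehat\sigma_s$, clips it to
$\cZ$ and returns an action $q_t\in\cQ$. The posted price is
$p_t=\widehat\sigma_sq_t-\widehat b_s$. The module keeps its history for the
whole horizon.

\paragraph{Grid search.}
Divide $\cZ$ into $M_T$ equal bins of width at most
$\omega=c_hT^{-1/(4\beta-3)}$. On its first visits, bin $j$ tries every action
of a fixed grid $\cG\subset\cQ$ exactly $m_{\rm c}$ times. The action with the
largest average of $q_tY_t$ becomes the bin's \emph{anchor} $\widetilde q_j$.

\paragraph{Refinement.}
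Later visits to the bin use Algorithm~\ref{alg:generator}. With
$D=\lceil\beta-1\rceil$ and a fixed radius $\rho$, put
\[
 \varphi(v)=(1,v,\ldots,v^{D-1})^\top,\qquad
 \Theta=\Bigl\{\theta\in\R^D:\max_{|v|\le1}|\theta^\top\varphi(v)|\le\rho/8\Bigr\},
\]
and
\[
 \gamma_i=\frac\rho8\min\{1,(\ell/i)^{1/4}\},\qquad
 \mu=\frac{\lambda_r\underline\sigma}{2\overline\sigma}.
\]
The set $\Theta$ is convex and compact. At the bin's $i$th refinement call, let
$\varphi_i=\varphi(v)$, where $v$ is the position of the input after the bin is
rescaled to $[-1,1]$.

\begin{algorithm}[H]
\caption{The refinement generator of bin $j$, started from $\theta_1=0$ and
$\Lambda_0=I_D$}
\label{alg:generator}
\begin{algorithmic}[1]
\State Draw a uniform sign $\zeta_i$ and return
$q_i=\Pi_{\cQ}(\widetilde q_j+\theta_i^\top\varphi_i+\gamma_i\zeta_i)$.
\State Observe $Y_i$. Set $G_i=\zeta_iq_iY_i/\gamma_i$ and
$\Lambda_i=\Lambda_{i-1}+\varphi_i\varphi_i^\top$.
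\State Let $\theta_{i+1}$ be the point of $\Theta$ nearest to
$\theta_i+(4/\mu)G_i\Lambda_i^{-1}\varphi_i$ in the norm $\|\cdot\|_{\Lambda_i}$.
\end{algorithmic}
\end{algorithm}

The perturbed rule stays within $\rho/4$ of the anchor, so it belongs to the
original trust region of \SHAPE. For the analysis, define
\begin{equation}
 \chi_t=\frac{\widehat\sigma_s}{\sigma_s},\quad
 z_t^\dagger=\frac{m_*(x,s)+\widehat b_s}{\sigma_s},\quad
 F_t(q)=qg(\chi_tq-z_t^\dagger),\quad
 q_t^\dagger=\frac{\psi(z_t^\dagger)}{\chi_t}.
 \label{eq:F}
\end{equation}
Given the past, $(x,s)$ and $q_t$, the payoff $q_tY_t$ has mean $F_t(q_t)$.

\subsection{The initial inputs}

Within a block, $\avg_s$ denotes an average over the $N(s)$ periods with
$S_t=s$, and $\avg_{s,y}$ an average over the $N_y(s)$ periods with
$(S_t,Y_t)=(s,y)$.

\paragraph{Calibration.}
For $n_u$ periods, post independent uniform prices on $\cP$. With $B=p_U-p_L$,
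put $Z_t^{(1)}=p_L+BY_t$ and $Z_t^{(2)}=2B(p_t-p_L)Y_t$. In each state, regress
$Z_t^{(1)}$ on $X_t$ to obtain $\widehat m(\cdot,s)$ with values in $\cP$, and
set
\[
 \widehat\sigma_s^2=\Pi_{[\underline\sigma^2,\overline\sigma^2]}
 \avg_s\bigl[Z_t^{(2)}-\{\widehat m(X_t,s)-p_L\}^2\bigr].
\]
These fits are never updated. Any regression routine with the following
property is allowed.

\begin{definition}[Regression interface]
\label{def:regression}
Suppose $n$ passes the routine's deterministic sample-size gate. Given $n$
independent pairs with $X_i\sim P_X$, $Z_i\in\cP$ and
$\E[Z_i\mid X_i]=m_*(X_i,s)$, with probability at least $1-\varepsilon$ the
routine reports no failure and has uniform error at most a known radius
$r_{\mathcal M}(n,\varepsilon)$.
\end{definition}

\paragraph{Bellman initialization.}
Let $\mathsf Pv$ be the vector $\min\{v,\min v+H\}$, shifted to vanish at a
reference state. For a block and a vector $h$, define the shadow estimate
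\[
 \mathsf b(h)_s=\Pi_{\cB}\{\avg_{s,1}h(S_{t+1})-\avg_{s,0}h(S_{t+1})\}.
\]
Fix a grid of $A$ points in $\cW$ and a partition of $\cP$ into cells. Start
from $v_0=0$. In block $j=0,\ldots,J-1$, post
$\widehat m(X_t,S_t)+\widehat\sigma_{S_t}w_t$, with $w_t$ uniform on the grid.
Then set $v_{j+1}=\mathsf P\widetilde v_j$, where
\[
 \widetilde v_j(s)=\min v_j+\max_\pi\avg_s
 \bigl[A\one\{w_t=\pi(\widehat m(X_t,s))\}
 \{p_tY_t+v_j(S_{t+1})-\min v_j\}\bigr].
\]
The maximum is over the finitely many \emph{cell rules} $\pi$, which assign one
grid point to each cell. The last block outputs $h_0=v_J$ and
$b_{-1}=\mathsf b(v_{J-1})$.

\subsection{Value and shadow updates}

Active block $k\ge0$ has length $L_k=\lceil L_0\varrho^k\rceil$ and prices with
$\widehat b=b_{k-1}$. If completed, it outputs
\[
 h_{k+1}=\mathsf P\widetilde h_k,\qquad
 \widetilde h_k(s)=\avg_s\{p_tY_t+h_k(S_{t+1})\},\qquad b_k=\mathsf b(h_k).
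\]

\subsection{Checks and feasibility}

The policy checks deterministic gates at the start, regression success after
calibration, counts after each complete block, and $p_t\in\cP$ before each
quote. After any failure it posts $p_L$ until the horizon.

\begin{assumption}[Feasibility under estimated inputs]
\label{ass:feasible}
For known $\eta_0,\rho_Q>0$, the following hold at all $(x,s)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\widehat m$ and $\widehat\sigma$ have errors at most $\eta_0$, the
prices $\widehat m(x,s)+\widehat\sigma_sw$, $w\in\cW$, lie in $\cP$, have
residuals in $\cI$ and include $p^*(x,s)$.
\item If also $\widehat b\in\cB^K$ and $\|\widehat b-b^*\|_\infty\le\eta_0$, the
prices $\widehat\sigma_sq-\widehat b_s$, $q\in\cQ$, lie in $\cP$ and have
residuals in $\cI$. Moreover $\widehat z\in\cZ$ and
$[q^\dagger-\rho_Q,q^\dagger+\rho_Q]\subset\cQ$.
\item $\kappa_0\le\underline\sigma^2/B^2$.
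\end{enumerate}
\end{assumption}

\section{The regret guarantee}
\label{sec:regret}

\subsection{Overall bound}

Let $\eta^2=\eta_m^2+\eta_\sigma^2$, with the calibration radii in
\eqref{eq:radii}. Let $\tau_0$ be the total planned length of calibration,
initialization and active block $0$.

\begin{theorem}[Regret of \SHAPE]
\label{thm:main}
Under Assumptions~\ref{ass:tail}--\ref{ass:feasible}, run the policy of
Section~\ref{sec:method} with a routine satisfying
Definition~\ref{def:regression} and the settings of
Appendix~\ref{app:settings}. If the deterministic gates pass, then from every
initial state,
\begin{equation}
 \Reg_T\le C\{\tau_0+\ell^{1/2}T^\alpha+T\eta^2+T\delta\},\qquad
 \alpha=\frac{2\beta-1}{4\beta-3}.
 \label{eq:main}
\end{equation}
In particular, the regret is at most a constant times \eqref{eq:source}. If a
gate fails, $\Reg_T\le p_UT$.
\end{theorem}

Our gates pass whenever those of \citet{shape} do
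(Appendix~\ref{app:compare}). Their bounds for linear, H\"older and sparse means
are substitutions into \eqref{eq:source}, so these carry over. For example,
suppose $r_{\mathcal M}(n,\varepsilon)=O(\sqrt{\log(e/\varepsilon)/n})$, with a
logarithmic sample-size gate. Then $\delta=T^{-3}$,
$n_u=\lceil\sqrt{T\log T}\,\rceil$ and the smallest admissible startup blocks
give $\Reg_T=O(T^\alpha\sqrt{\log T})$.

Every policy has $\Reg_T\le p_UT$. Hence \eqref{eq:main} is trivial if $T$ is
bounded or $\eta$ is bounded away from zero. \emph{From now on we assume that
the gates pass, that $T$ exceeds a large constant and that $\eta$ is below a
small constant.} In particular, $\eta\le\eta_0$, and both $1/\ell$ and
\[
 \bar\eta^2:=\omega^{2\beta-2}+\eta^2
\]
may be taken below any fixed positive constant.

\subsection{Pricing loss along the state path}

With $(x,s)=(X_t,S_t)$, define the Bellman gap
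\[
 \Delta_t=\max_{p\in\cP}(p+b_s^*)D_s(p\mid x)-(p_t+b_s^*)D_s(p_t\mid x).
\]

\begin{proposition}[Finite-horizon comparison]
\label{prop:bridge}
Every policy satisfies $0\le\Delta_t\le R:=p_U+H$ and
$\Reg_T\le H+\E\sum_{t\le T}\Delta_t$.
\end{proposition}

Call a block after calibration \emph{regular} if three conditions hold at its
planned start. Every check so far has passed. The fits $\widehat m$ and
$\widehat\sigma$ have uniform errors at most $\eta_m$ and $\eta_\sigma$. Every
shadow supplied for pricing up to and including this block is within $\eta_0$ of
$b^*$. The regular blocks form an initial segment, and regularity is determined
before a block begins. By Assumption~\ref{ass:feasible}, every quote in a
regular block is feasible and has its residual in $\cI$, whatever the module
does.

In an active period, the loss relative to the supplied shadow is
$\Gamma_t=2\widehat\sigma_{S_t}\{F_t(q_t^\dagger)-F_t(q_t)\}$.

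\begin{proposition}[Pooled pricing]
\label{prop:pricing}
In regular active blocks, $\Gamma_t\ge0$ and
\begin{equation}
 \Delta_t\le\Gamma_t+C_b\|\widehat b-b^*\|_\infty^2,
 \label{eq:transfer}
\end{equation}
with $C_b$ as in \eqref{eq:schedule}. Outside an event of probability $C\delta$,
for every $N$ such that the first $N$ active periods lie in regular blocks,
their total loss satisfies
\begin{equation}
 \sum\Gamma_t\le C\bigl\{\sqrt{\ell M_TN}+N\bar\eta^2\bigr\}.
 \label{eq:pricing}
\end{equation}
\end{proposition}

\subsection{Value learning and the proof argument}

Let $e_k=\spn(h_k-h^*)$ and $d_k=\|b_{k-1}-b^*\|_\infty$ be the errors with
which active block $k$ begins.

\begin{proposition}[Initialization]
\label{prop:init}
Outside an event of probability $C\delta$, active block $0$ is regular and
$e_0,d_0\le r/4$, where $r$ is the fixed radius in \eqref{eq:schedule}.
\end{proposition}

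\begin{proposition}[One active block]
\label{prop:block}
Outside an event of probability $C\delta$, every complete regular active block
$k$ passes its count check and satisfies
\[
 e_{k+1}\le\vartheta e_k+\frac4{q_SL_k}\sum_{t\text{ in block }k}\Delta_t
 +C\sqrt{\ell/L_k},\qquad d_{k+1}\le e_k+C\sqrt{\ell/L_k},
\]
where $q_S=a_0\min_s\nu(s)$.
\end{proposition}

Together, Propositions~\ref{prop:pricing} and~\ref{prop:block} give
$e_{k+1}\le\vartheta e_k+cd_k^2+u_k$ and $d_{k+1}\le e_k+u_k$ for a small
deterministic $u_k$. Since the shadow error enters quadratically, a weighted
maximum of the two errors contracts up to $u_k$. This keeps every block regular.
It also bounds the total cost of shadow errors by the cost of map learning and
the first block. Appendix~\ref{app:aggregation} carries out this calculation.

\begin{remark}[The Gaussian generator]
\label{rem:gaussian}
The generator enters the proof only through \eqref{eq:pricing}. For their
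generator, \citet[Proposition~2]{shape} give the analogous bound
$\Phi_T(N)+CN\eta^2$, where
$\Phi_T(N)=C_{\rm map}\ell^{17}(M_T+\sqrt{M_TN}+N\omega^{2\beta-2})$. If that
bound is granted, Appendix~\ref{app:aggregation} applies after adding
$4\Phi_T(L_0+\cdots+L_k)/(q_SL_k)$ to $u_k$. Their gates keep this term below
$(1-\lambda)r/16$, and its $L_k$-weighted sum is $O(\ell^{17}T^\alpha)$. The
result is \eqref{eq:main} with $\ell^{17}$ in place of $\ell^{1/2}$.
Theorem~\ref{thm:main} does not use this conditional statement.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The regret bound for contextual pricing with purchase-driven states has an
elementary proof. Within an input bin, the seller chooses a single number whose
payoff is smooth and strongly concave near the anchor. Perturbing that number
gives a learner that can be analyzed one call at a time, so dependence of later
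inputs on earlier purchases requires no separate treatment. A contraction
argument then carries its guarantee through the value and shadow updates. We do
not know whether the remaining factor $\sqrt{\log T}$ is necessary.

\begin{appendices}
\section*{Appendices}
Appendix~\ref{app:settings} lists the settings. Appendix~\ref{app:regret} proves
Propositions~\ref{prop:bridge}, \ref{prop:init} and~\ref{prop:block}, and then
Theorem~\ref{thm:main}. Appendix~\ref{app:pricing} proves
Proposition~\ref{prop:pricing}.

\section{Operational settings}
\label{app:settings}

\subsection{Fixed settings}

Put $Q=\max\{1,\max_{q\in\cQ}|q|\}$ and $L_D=L_g/\underline\sigma$. Let $d_Z$ be
the distance from $\cZ$ to $\partial\cZ^+$, and $d_Q$ the distance from $\cQ$ to
$\partial\cQ^+$. Decrease $\eta_0$, if necessary, so that
\begin{equation}
 \eta_0\le\tfrac12\underline\sigma\min\{d_Z,d_Q/Q\}.
 \label{eq:eta0}
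\end{equation}
For the active blocks, choose $c$ and $r$ with
\begin{equation}
 c\ge\frac{4C_b}{q_S},\qquad
 0<r\le\min\Bigl\{\frac{\eta_0}4,\frac{a_0}{4c}\Bigr\},\qquad
 C_b=L_D(1+L_\psi)+\frac{\overline\sigma L_D^2}{2\lambda_r}.
 \label{eq:schedule}
\end{equation}
Let $\lambda$ be the positive root of $\lambda^2=\vartheta\lambda+cr$, and put
$\varrho=(1+\lambda^{-2})/2$. Since $\vartheta+cr<1$, we have $\lambda<1$ and
$1<\varrho<\lambda^{-2}$.

For initialization, fix $J\ge2$ with $\vartheta^{J-1}H\le r/8$, and put
\[
 r_0=a_0r/32,\qquad C_{\rm app}=4\{1+\overline\sigma+RL_D(2+\overline\sigma)\}.
\]
The cell widths and the mesh of the residual grid are at most
$r_1=r_0/(16C_{\rm app})$.

For the pricing module, fix $c_h>0$, and choose $\rho>0$, $\cG$ and $m_0$ with
\[
 \frac{3\rho}8\le\min\Bigl\{\frac{\rho_0\underline\sigma}{\overline\sigma},\rho_Q\Bigr\},
 \qquad \operatorname{mesh}(\cG)\le\frac\rho{16}\sqrt{\frac{\lambda_r}{L_r}},
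 \qquad m_0\ge\Bigl(\frac{16Q}{A_{\rm loc}}\Bigr)^2,
\]
where $A_{\rm loc}=\lambda_r\underline\sigma\rho^2/(1024\overline\sigma)$. Both
grids contain the endpoints of their intervals.

\subsection{Budgets, gates and count checks}

Put $M_T=\lceil|\cZ|/\omega\rceil$ and
$m_{\rm c}=\lceil m_0\log(16eTM_T|\cG|/\delta)\rceil$. With
$N_U=\lfloor q_S(n_u-1)/2\rfloor$, the calibration radii are
\begin{equation}
 \eta_m=\max_{N_U\le n\le n_u}r_{\mathcal M}\Bigl(n,\frac\delta{8KT}\Bigr),\qquad
 \eta_\sigma=\frac{2B\eta_m+3B^2\sqrt{2\ell/N_U}}{2\underline\sigma}.
 \label{eq:radii}
\end{equation}
Choose quotas $n_{\rm w}\ge128A^2R^2\ell/r_0^2$ and $n_b\ge512H^2\ell/r^2$, and
write $L(n,\kappa)=1+\lceil(8n+32\ell)/(q_S\kappa)\rceil$. Initialization blocks
have length $L(n_{\rm w},1)$, except that the last has length
$\max\{L(n_{\rm w},1),L(n_b,\kappa_0)\}$.

The deterministic gates are the regression gates for $N_U\le n\le n_u$ at
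failure level $\delta/(8KT)$, together with
\[
 q_S(n_u-1)\ge32\ell,\qquad L_0\ge\ell^2M_T,\qquad \tau_0\le T.
\]
The count checks, imposed for all $s$ and $y$, are $N(s)\ge N_U$ in calibration,
$N(s)\ge n_{\rm w}$ in initialization, and $N_y(s)\ge n_b$ in the last
initialization block. A complete active block of length $L$ needs positive
counts with $N(s)\ge\lfloor q_S(L-1)/4\rfloor$ and
$N_y(s)\ge\lfloor q_S\kappa_0(L-1)/4\rfloor$.

\subsection{Comparison with the original settings}
\label{app:compare}

Every choice permitted by \citet[Appendix~A]{shape} is permitted above. Their
$h_T$, $\rho_{\rm loc}$ and $\epsilon$ are our $\omega$, $\rho$ and $r_0$. They
take $c=8C_p/q_S$ with $C_p\ge\max\{1,C_b/2\}$, so $r\le1$, and their quotas
satisfy our lower bounds. Since $C_{\rm map}\ge1$, their gate on $\Phi_T$ forces
$L_0\ge\ell^{34}M_T$. Our other gates appear in their list. The proofs below do
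not depend on which feasible prices follow a failed check, so they also cover
the optional count recovery of that paper.

\section{Proofs for the regret guarantee}
\label{app:regret}

Let $\cF_t$ contain the history through $S_t$, but not $X_t$ or the
randomization used in period $t$.

\subsection{The Bellman identity and the benchmark}

Given $\cF_t$, $X_t$ and $p_t$, the mean of $p_tY_t+h^*(S_{t+1})$ is
$(P_0h^*)(S_t)+(p_t+b^*_{S_t})D_{S_t}(p_t\mid X_t)$. Add $\Delta_t$, average
over $X_t$ and use \eqref{eq:bellman}. For every pricing rule and every
$\cF_t$-measurable vector $h$, we obtain
\begin{equation}
 \E[p_tY_t+h(S_{t+1})+\Delta_t\mid\cF_t]-h^*(S_t)
 =\rho^*+\E[(h-h^*)(S_{t+1})\mid\cF_t].
 \label{eq:identity}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
At every price, the mean of $p_tY_t+h^*(S_{t+1})$ lies in
$[\min h^*,p_U+\max h^*]$. Hence $0\le\Delta_t\le R$. Summing
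\eqref{eq:identity} with $h=h^*$ shows that any policy has expected revenue
$T\rho^*+h^*(S_1)-\E h^*(S_{T+1})-\E\sum_t\Delta_t$. Subtract this expression
for the learner from the same expression for any other policy.
\end{proof}

Call a period \emph{covered} if $\E[Y_t\mid\cF_t]\in[\kappa_0,1-\kappa_0]$. The
conditional law of $S_{t+1}$ then dominates $a_0\nu$. The right side of
\eqref{eq:identity} therefore lies in the interval
\[
 \cJ(h)=\rho^*+a_0\nu^\top(h-h^*)+\vartheta[\min(h-h^*),\max(h-h^*)],
\]
which has length $\vartheta\spn(h-h^*)$ and does not depend on the state.
Periods of regular blocks are covered by Assumption~\ref{ass:coverage}. So are
calibration periods. Indeed, given $(x,s)$, a uniform price sells with
probability $y=\{m_*(x,s)-p_L\}/B$, and $V_t\in\cP$ implies
$y(1-y)\ge\sigma_s^2/B^2\ge\kappa_0$.

The map $v\mapsto\min\{v,\min v+H\}$ is monotone, commutes with adding constants
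and fixes $h^*$. It thus preserves any inequalities $h^*+a\le v\le h^*+a'$,
which gives
\begin{equation}
 \spn(\mathsf Pv-h^*)\le\spn(v-h^*),\qquad \spn(\mathsf Pv)\le H.
 \label{eq:projection}
\end{equation}

\subsection{Counts and block averages}

Hoeffding's lemma \citep{hoeffding} states that
$\E e^{a(U-\E U)}\le e^{a^2B_0^2/8}$ for all real $a$ if $U$ lies in an interval
of length $B_0$.

\begin{lemma}[Selected averages]
\label{lem:averages}
In any filtration, let $I_t\in\{0,1\}$ be known at time $t$. Let $U_t$ be known
at time $t+1$ and have conditional mean $\bar U_t$ at time $t$. Put
$N=\sum_{t\le T}I_t$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $U_t$ has conditional range at most $B_0$ when $I_t=1$, then
$|\sum I_t(U_t-\bar U_t)|\le B_0\sqrt{N\ell/2}$, except with probability
$2Te^{-\ell}$.
\item If $U_t\in\{0,1\}$, then $\sum I_tU_t\ge\frac34\sum I_t\bar U_t-2\ell$,
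except with probability $e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $\exp\{a\sum I_t(U_t-\bar U_t)-a^2B_0^2N/8\}$ has mean at most one.
Apply Markov's inequality with $a=\pm\sqrt{8\ell/n}/B_0$ for each possible value
$n\in[T]$ of $N$. For (b), the conditional mean of $e^{-U_t/2}$ is at most
$e^{-3\bar U_t/8}$. Apply Markov's inequality to
$\exp\sum I_t(3\bar U_t/8-U_t/2)$.
\end{proof}

To apply the lemma to a block after calibration, set $I_t=0$ unless $t$ is in
that block and the block is regular. This is allowed because regularity is
determined at the block's start. There are at most $T$ blocks, and we use the
lemma at most $C$ times for each. All these applications together fail with
probability at most $CT^2e^{-\ell}\le C\delta$. We work outside this failure
event.

Consider the calibration block or a complete regular block, of length $L$. Each
of its last $L-1$ states equals $s$ with conditional probability at least $q_S$.
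At each visit, each outcome has conditional probability at least $\kappa_0$.
Part (b) gives $N(s)\ge\frac34q_S(L-1)-2\ell$ and
$N_y(s)\ge\frac34\kappa_0N(s)-2\ell$. Hence
\begin{equation}
 \begin{aligned}
 N(s)&\ge q_S(L-1)/2&&\text{if }q_S(L-1)\ge8\ell,\\
 N_y(s)&\ge q_S\kappa_0(L-1)/4&&\text{if }q_S\kappa_0(L-1)\ge16\ell.
 \end{aligned}
 \label{eq:counts}
\end{equation}
With the lengths in Appendix~\ref{app:settings}, every such block passes its
count check. For active blocks this uses $L_k\ge\ell^2$ and large $T$.

Next let $h$ be fixed at the block's start, with $\spn(h)\le H$. Apply part (a)
to $h(S_{t+1})$, conditioning also on $Y_t$. Then $\avg_{s,y}h(S_{t+1})$ is
within $H\sqrt{\ell/\{2N_y(s)\}}$ of $(P_yh)(s)$. Since $b_s^*\in\cB$ and
$\|(P_1-P_0)(h-h^*)\|_\infty\le\spn(h-h^*)$,
\begin{equation}
 \|\mathsf b(h)-b^*\|_\infty\le\spn(h-h^*)
 +H\sqrt{2\ell/\textstyle\min_{s,y}N_y(s)}.
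 \label{eq:shadow}
\end{equation}

\subsection{Initialization and active updates}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
\emph{Calibration.} Generate the data by giving each state its own i.i.d.\
sequence of triples $(X,\xi,p)$ and using the next triple at each visit.
Definition~\ref{def:regression} applies to the first $n$ triples for each fixed
$n\in[N_U,n_u]$. A union bound over $s$ and $n$ costs at most $\delta$. Since
$N(s)\ge N_U$, the actual fit succeeds with error at most $\eta_m$.

Integration over the uniform price shows that
$Z_t^{(2)}-\{m_*(X_t,s)-p_L\}^2$ has conditional mean $\sigma_s^2$. Its range is
at most $3B^2$, and replacing $m_*$ by $\widehat m$ changes it by at most
$2B\eta_m$. Lemma~\ref{lem:averages}(a) gives
$|\widehat\sigma_s^2-\sigma_s^2|\le2\underline\sigma\eta_\sigma$, so
$|\widehat\sigma_s-\sigma_s|\le\eta_\sigma$. By \eqref{eq:counts}, all
initialization blocks are therefore regular.

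\emph{A good cell rule.} Fix $s$, and let $W(x,w)=(p+b_s^*)D_s(p\mid x)$ at
$p=\widehat m(x,s)+\widehat\sigma_sw$. By Assumption~\ref{ass:feasible}(i), its
maximum over $w\in\cW$ is the maximum over all prices. Since $|p+b_s^*|\le R$,
the function $W$ is $\overline\sigma(1+RL_D)$-Lipschitz in $w$. For fixed $w$,
it varies by at most $r_1+2RL_D\eta_m$ while $\widehat m(x,s)$ stays in one
cell. In each nonempty cell, choose one $x$ and the grid point nearest to its
best $w$. We may assume $\eta_m\le r_1$, so this cell rule has gap at most
\[
 2(r_1+2RL_D\eta_m)+\overline\sigma(1+RL_D)r_1\le C_{\rm app}r_1=r_0/16.
\]

\emph{Iteration.} For each cell rule $\pi$, the summand defining
$\widetilde v_j(s)$ lies in $[0,AR]$. Its conditional mean is the mean of
$p_tY_t+v_j(S_{t+1})-\min v_j$ under $\pi$. By Lemma~\ref{lem:averages}(a), each
average has error at most $AR\sqrt{\ell/(2n_{\rm w})}\le r_0/16$. Apply
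\eqref{eq:identity} to every cell rule for an upper bound, and to the good rule
for a lower bound. This gives
\[
 \widetilde v_j(s)-h^*(s)\in\cJ(v_j)+[-r_0/8,\,r_0/16].
\]
By \eqref{eq:projection}, $\spn(v_{j+1}-h^*)\le\vartheta\spn(v_j-h^*)+r_0$.
Thus $v_{J-1}$ and $v_J$ have errors at most
$\vartheta^{J-1}H+r_0/a_0\le5r/32$. By \eqref{eq:shadow} and the choice of
$n_b$, we get $d_0\le5r/32+r/16<r/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
The count check and the bound on $d_{k+1}$ follow from \eqref{eq:counts} and
\eqref{eq:shadow}. Apply Lemma~\ref{lem:averages}(a) to
$p_tY_t+h_k(S_{t+1})+\Delta_t$, whose range is at most $2R$. By
\eqref{eq:identity}, the number $\widetilde h_k(s)+\avg_s\Delta_t-h^*(s)$ is
within $C\sqrt{\ell/L_k}$ of $\cJ(h_k)$. Since $N(s)\ge q_SL_k/4$, we have
$0\le\avg_s\Delta_t\le4(q_SL_k)^{-1}\sum\Delta_t$, with the sum over the block.
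Take spans and use \eqref{eq:projection}.
\end{proof}

\subsection{Aggregation over the horizon}
\label{app:aggregation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work outside the failure events of
Propositions~\ref{prop:pricing}--\ref{prop:block}. Let block $k$ be complete and
regular. At most $CL_k$ active periods have elapsed by its end. Since
$\Gamma_t\ge0$, inequalities \eqref{eq:transfer} and \eqref{eq:pricing} bound
its total gap by $C\{\sqrt{\ell M_TL_k}+L_k\bar\eta^2\}+C_bL_kd_k^2$.
Proposition~\ref{prop:block} now gives
\[
 e_{k+1}\le\vartheta e_k+cd_k^2+u_k,\qquad d_{k+1}\le e_k+u_k,\qquad
 u_k=C\bigl\{\sqrt{\ell M_T/L_k}+\bar\eta^2\bigr\}.
\]
Because $L_k\ge\ell^2M_T$, we have
$u_k\le C(\ell^{-1/2}+\bar\eta^2)\le(1-\lambda)r/2$.

Put $E_k=\max\{e_k,\lambda d_k\}$. We claim that every active block is regular,
with $E_k\le r/2$ and $d_k\le r$. Proposition~\ref{prop:init} gives the case
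$k=0$. If the claim holds for a complete block $k$, then
$\vartheta e_k+cd_k^2\le(\vartheta+cr/\lambda)E_k=\lambda E_k$. Therefore
\begin{equation}
 E_{k+1}\le\lambda E_k+u_k\le r/2,\qquad d_{k+1}\le E_k+u_k\le r\le\eta_0,
 \label{eq:recursion}
\end{equation}
which proves the claim.

Let $n$ index the last active block, which may be incomplete, and put
$\bar\lambda=\lambda\sqrt\varrho<1$. The inequality
$(x+y)^2\le x^2/\bar\lambda+y^2/(1-\bar\lambda)$ turns \eqref{eq:recursion} into
$\varrho^{k+1}E_{k+1}^2\le\bar\lambda\varrho^kE_k^2+C\varrho^ku_k^2$. Sum over
$k<n$, multiply by $L_0$ and use $u_k\le r$ to get
\[
 \sum_{k\le n}L_kd_k^2\le C\Bigl\{L_0+\sum_{k<n}L_ku_k\Bigr\}
 \le C\bigl\{L_0+\sqrt{\ell M_TT}+T\bar\eta^2\bigr\}.
\]
The last step holds because $L_0,\ldots,L_{n-1}$ grow geometrically and sum to
at most $T$. By Proposition~\ref{prop:pricing}, the total gap over all active
periods obeys the same bound. The choice of $\omega$ gives
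$\sqrt{M_TT}+T\omega^{2\beta-2}\le CT^\alpha$. Earlier periods contribute at
most $R\tau_0$, and the failure events contribute at most $CRT\delta$ in
expectation. Proposition~\ref{prop:bridge} yields \eqref{eq:main}.
\end{proof}

\section{The pooled pricing bound}
\label{app:pricing}

This appendix proves Proposition~\ref{prop:pricing}. All calls considered belong
to regular active blocks.

\subsection{Input and shadow errors}

By \eqref{eq:eta0}, $z_t^\dagger\in\cZ^+$ and $\chi_t\cQ\subset\cQ^+$. Since
$F_t(q)=f_{z_t^\dagger}(\chi_tq)/\chi_t$, Assumption~\ref{ass:geometry} gives
\begin{equation}
 \tfrac12\lambda_r\chi_t(q-q_t^\dagger)^2\le F_t(q_t^\dagger)-F_t(q)
 \le\tfrac12L_r\chi_t(q-q_t^\dagger)^2\qquad(q\in\cQ).
 \label{eq:growth}
\end{equation}
In particular, $0\le\Gamma_t\le C$. The identity
$z_t^\dagger=\chi_t\widehat z_t+(m_*-\widehat m)/\sigma_s$ gives
$|\chi_t-1|+|z_t^\dagger-\widehat z_t|\le C\eta$. Since $\psi$ and $g$ are
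Lipschitz, any two calls $t,t'$ to the same bin satisfy
\begin{equation}
 |q_t^\dagger-\psi(\widehat z_t)|\le C\eta,\qquad
 \max_{q\in\cQ}|F_t(q)-F_{t'}(q)|\le C(\omega+\eta).
 \label{eq:inputs}
\end{equation}

To prove \eqref{eq:transfer}, fix a call and suppress $x$. Put
$W(p)=(p+\widehat b_s)D_s(p)$, $u=\widehat b_s-b_s^*$ and
$p^\dagger=\sigma_s\psi(z_t^\dagger)-\widehat b_s$. Then
\[
 |p^\dagger-p^*|\le(1+L_\psi)|u|,\qquad
 W(p^\dagger)-W(p_t)=\frac{\Gamma_t}2
 \ge\frac{\lambda_r}{2\overline\sigma}(p_t-p^\dagger)^2.
\]
By \eqref{eq:eta0}, $(p^*+\widehat b_s)/\sigma_s=\psi(z^*)+u/\sigma_s$ lies in
$\cQ^+$. Hence $W(p^*)\le W(p^\dagger)$ by \eqref{eq:scalar}, and
\begin{align*}
 \Delta_t&=W(p^*)-W(p_t)+u\{D_s(p_t)-D_s(p^*)\}\\
 &\le\Gamma_t/2+L_D|u|\,|p_t-p^\dagger|+L_D(1+L_\psi)u^2.
\end{align*}
By Young's inequality, the middle term is at most
$\Gamma_t/2+\overline\sigma L_D^2u^2/(2\lambda_r)$. This proves
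\eqref{eq:transfer}.

\subsection{Grid search}

Apply Lemma~\ref{lem:averages}(a) to the grid-search payoffs of each bin and
grid action, conditioning also on $X_t$ and $q_t$. The total failure probability
is at most $2M_T|\cG|Te^{-\ell}\le C\delta$. For large $T$, we have
$m_0\ell/3\le m_{\rm c}\le C\ell$. A completed average therefore has sampling
error at most $Q\sqrt{3/(2m_0)}\le A_{\rm loc}/2$. By \eqref{eq:inputs}, the
average for action $q$ is within $A_{\rm loc}$ of $F_t(q)$ at every later call
$t$ to that bin. Compare the anchor with the grid point nearest to
$q_t^\dagger$ and use \eqref{eq:growth}:
\begin{equation}
 (\widetilde q_j-q_t^\dagger)^2
 \le\frac{L_r}{\lambda_r}\operatorname{mesh}(\cG)^2
 +\frac{4A_{\rm loc}}{\lambda_r\chi_t}
 \le\frac{\rho^2}{128}<\Bigl(\frac\rho{11}\Bigr)^2.
 \label{eq:anchor}
\end{equation}

Fix a bin $j$ that reaches refinement. The interval
$\cQ_j=[\widetilde q_j-\rho/4,\widetilde q_j+\rho/4]$ contains $q_t^\dagger$ and
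lies within $3\rho/8$ of it. By the choice of $\rho$, it lies in $\cQ$, and
\begin{equation}
 F_t'(q_t^\dagger)=0,\qquad \mu\le-F_t''\le C\quad\text{on }\cQ_j.
 \label{eq:curvature}
\end{equation}
The lower bound comes from Assumption~\ref{ass:geometry}. The upper bound holds
because $g$ and $g'$ are Lipschitz.

Write the degree-$(D-1)$ Taylor polynomial of $\psi$ at the bin's midpoint as
$\widetilde q_j+\theta_\circ^\top\varphi(v)$. The vector $\theta_\circ$ is
determined when the grid search ends. The Taylor error on the bin is at most
$L_\psi\omega^{\beta-1}$. By \eqref{eq:inputs} and \eqref{eq:anchor},
$|\theta_\circ^\top\varphi(v)|\le\rho/11+C(\omega+\eta)\le\rho/8$ for $|v|\le1$.
Indexing the bin's refinement calls by $i$, we conclude that
\begin{equation}
 \theta_\circ\in\Theta,\qquad
 |q_i^\dagger-\widetilde q_j-\theta_\circ^\top\varphi_i|\le C\bar\eta.
 \label{eq:comparator}
\end{equation}

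\subsection{Refinement}

\begin{lemma}[Loss of the generator]
\label{lem:generator}
Outside an event of probability $C\delta$, in every bin and for every $n$ such
that the bin receives at least $n$ refinement calls in regular blocks,
\[
 \sum_{i=1}^n\Gamma_i\le C\bigl(\sqrt{n\ell}+n\bar\eta^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $y_i=(\theta_\circ-\theta_i)^\top\varphi_i$. Let $\bar G_i$ be the mean of
$G_i$ given everything that precedes the draw of $\zeta_i$. This information
includes the current state, covariates and shadow, so it determines $y_i$ and
$F_i$. All sums run over $i\le n$.

\emph{Noise.} Fix $n\le T$ and put $a=\mu\gamma_n^2/(2Q^2)$. For $i\le n$ we
have $|G_i|\le Q/\gamma_n$. By Hoeffding's lemma,
\[
 \exp\bigl\{ay_i(\bar G_i-G_i)-a\mu y_i^2/4\bigr\}
\]
has conditional mean at most one, whether or not the anchor is accurate. The
product of these factors, over those of the first $n$ calls that occur, thus has
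mean at most one. Apply Markov's inequality and a union bound over bins and $n$.
Except with probability $M_TTe^{-\ell}\le C\delta$, whenever the $n$th call
occurs,
\begin{equation}
 \sum y_i(\bar G_i-G_i)\le\frac\mu4\sum y_i^2+\frac{C\ell}{\gamma_n^2}.
 \label{eq:noise}
\end{equation}
The rest of the proof is deterministic, given
\eqref{eq:curvature}--\eqref{eq:noise}.

\emph{Drift.} Put $x_i=\widetilde q_j+\theta_i^\top\varphi_i$. The points
$x_i\pm\gamma_i$ lie in $\cQ_j$, so they are not clipped. Two applications of
the mean value theorem and \eqref{eq:curvature} give
\[
 \bar G_i=\frac{F_i(x_i+\gamma_i)-F_i(x_i-\gamma_i)}{2\gamma_i}
 =F_i'(x_i')=\kappa_i(q_i^\dagger-x_i'),
\]
with $|x_i'-x_i|\le\gamma_i$ and $\mu\le\kappa_i\le C$. By
\eqref{eq:comparator}, $q_i^\dagger-x_i'=y_i+\varepsilon_i$ with
$|\varepsilon_i|\le\gamma_i+C\bar\eta$. Therefore
\begin{equation}
 y_i\bar G_i\ge\frac{\kappa_i}2(y_i^2-\varepsilon_i^2)
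 \ge\frac\mu2y_i^2-C(\gamma_i^2+\bar\eta^2).
 \label{eq:drift}
\end{equation}

\emph{Telescoping.} Projection onto $\Theta$ does not increase the distance to
$\theta_\circ$. Expanding the square gives
\[
 \|\theta_{i+1}-\theta_\circ\|_{\Lambda_i}^2
 \le\|\theta_i-\theta_\circ\|_{\Lambda_{i-1}}^2+y_i^2-\frac8\mu y_iG_i
 +\frac{16}{\mu^2}G_i^2\,\varphi_i^\top\Lambda_i^{-1}\varphi_i.
\]
Since $\operatorname{tr}\Lambda_n\le D(1+n)$,
\[
 \sum\varphi_i^\top\Lambda_i^{-1}\varphi_i
 =\sum\Bigl(1-\frac{\det\Lambda_{i-1}}{\det\Lambda_i}\Bigr)
 \le\log\det\Lambda_n\le D\log(1+n)\le D\ell.
\]
Summing, and using $\|\theta_\circ\|\le C$, we obtain
\begin{equation}
 \sum y_iG_i\le\frac\mu8\sum y_i^2+\frac{C\ell}{\gamma_n^2}.
 \label{eq:telescope}
\end{equation}

Add \eqref{eq:noise} and \eqref{eq:telescope}, and compare with
\eqref{eq:drift}. Since $\frac12>\frac14+\frac18$,
\[
 \sum y_i^2\le C\Bigl(\frac\ell{\gamma_n^2}+\sum\gamma_i^2+n\bar\eta^2\Bigr).
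\]
By \eqref{eq:growth} and \eqref{eq:comparator},
$\Gamma_i\le C(y_i^2+\gamma_i^2+\bar\eta^2)$. If $n\ge\ell$, both
$\ell/\gamma_n^2$ and $\sum\gamma_i^2$ are at most $C\sqrt{n\ell}$, and the
lemma follows. If $n<\ell$, use $\sum\Gamma_i\le Cn\le C\sqrt{n\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pricing}]
It remains to prove \eqref{eq:pricing}. Among the first $N$ active periods, at
most $\min\{N,M_T|\cG|m_{\rm c}\}\le C\sqrt{\ell M_TN}$ are grid-search calls,
and each has $\Gamma_t\le C$. If bin $j$ receives $n_j$ refinement calls in
these periods, then $\sum_j\sqrt{n_j}\le\sqrt{M_TN}$. Summing
Lemma~\ref{lem:generator} over the bins completes the proof.
\end{proof}

\end{appendices}

\end{document}
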